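# Computational saturation in kernel ranking under general smoothness assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning rates for kernel ranking are usually derived from a source condition on the regression function. However, every increasing transformation of that function ranks equally well. We impose a general source condition on an unknown bi-Lipschitz transformation of it, and we measure the error by the excess misranking risk. For arbitrary index functions, under the usual capacity and noise conditions, we determine the minimax rate up to a logarithmic factor. We then show that efficient algorithms can exploit smoothness only up to a definite level. If $\tau\in(0,1]$ is the noise exponent, a Nyström type method attains in polynomial time, up to logarithms, the larger of the minimax rate and $n^{-(1+\tau)/(2+\tau)}$. Under a standard hardness assumption for sparse parities with noise, no polynomial time algorithm improves this exponent for any finite order of smoothness. For Hölder source conditions this gives the exact statistical and computational exponents of ranking.

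## 1. Introduction

A regularization method saturates when additional smoothness of the target no longer improves its rate. In regression, saturation is a defect of a particular method, and a scheme of higher qualification removes it. Myleiko, Pereverzyev Jr. and Solodky [18] showed that such schemes can be combined with Nyström subsampling [20] under general source conditions, and that regression and least squares ranking can be analyzed together. The regression theory has since been developed in [15, 17, 23].

The ranking targets in [18] are the shifts $f_\rho+c$ of the regression function, and smoothness is required of one of them. But an order is preserved by all increasing transformations. Smoothness of a ranking problem should therefore mean that *some* function $\chi\circ f_\rho$, with $\chi$ increasing and unknown, is smooth. Can an efficient method still turn every degree of smoothness into a better rate?

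We answer this question for bi-Lipschitz $\chi$ and the misranking risk, which for binary outputs is equivalent to the area under the ROC curve. Suppose that the source condition has the index function $t^r$, the effective dimension is $O(\alpha^{-\beta})$, and the noise exponent is $\tau$. Put $\gamma=2\beta/(2r+1)$. The best exponents of $1/n$ in the excess risk are

$$
\frac{1+\tau}{2+\gamma}\quad\text{for all estimators},\qquad
\frac{1+\tau}{2+\max\{\gamma,\tau\}}\quad\text{for polynomial time algorithms}.\tag{1}
$$

The upper bounds hold for every bounded kernel. The lower bounds are proved for the linear kernel on a Hilbert ball, and the computational one assumes that sparse parities with noise are hard to learn.

Thus all polynomial time algorithms saturate at $r=\beta/\tau-1/2$. For $\beta=\tau=1$ this is $r=1/2$, exactly the point where [18] passes from Tikhonov regularization to higher qualification. In our setting no efficient scheme gets past it.

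Maximization of rank correlation goes back to Han [10] and to Cavanagh and Sherman [3]. Clémençon, Lugosi and Vayatis [5] introduced the noise condition for ranking and obtained the exponent $1/(2-\tau)$ for empirical risk minimization over classes of finite VC dimension. These estimators require nonconvex optimization. The plug-in rules of [6] are efficient, but they need smoothness of $f_\rho$ itself.

Efficient learning with an unknown monotone link began with the Isotron of Kalai and Sastry [13]. For Lipschitz links, Kakade et al. [12] obtained squared errors of order $n^{-1/4}$ for kernels and $(d/n)^{1/3}$ in dimension $d$, up to logarithms. For bi-Lipschitz links, Hu, Tian and Yang [11] reach excess losses of order $n^{-1/2}$ in an agnostic setting. See also [7] for estimation of a sparse index. No regression bound can yield (1) in general: the link cannot be estimated with error below $n^{-1/3}$, and the usual comparison of risks then gives at most the exponent $(1+\tau)/3$.

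Our algorithm uses the Isotron residual as a cutting plane, after reweighting it according to the concentration of the fitted values. Reweighted separation oracles appear in [4] in the context of Massart noise. Hardness results for Massart halfspaces [4, 8] are the nearest relatives of our lower bound. There the noise level may be an arbitrary function of the input, whereas here the conditional mean must be a strictly increasing function of the score. We are not aware of an earlier sharp computational lower bound in this model. The reduction uses Chebyshev approximation of conjunctions [19], moment matching [14], and simulation of observations by rejection sampling [2, 16].

Section 2 fixes the setting. Section 3 bounds the risk of rank correlation maximization over a regularized Nyström space. Section 4 replaces this maximization by a polynomial time procedure. Section 5 proves both lower bounds.

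## 2. Problem settings

Let $\mathsf K$ be a measurable kernel on $X$ with $\mathsf K(x,x)\le1$ and with separable reproducing kernel Hilbert space $\mathcal H_{\mathsf K}$. Training pairs are drawn independently from a distribution $\rho$ on $X\times[0,1]$ with marginal $\rho_X$ and regression function $f_\rho(x)=\mathbb E[y\mid x]$. We write

$$
T=\int_X\langle\cdot,\mathsf K_x\rangle\,\mathsf K_x\,d\rho_X(x),\qquad
\mathcal N(\alpha)=\operatorname{trace}\big(T(T+\alpha)^{-1}\big).
$$

Norms without a subscript refer to $\mathcal H_{\mathsf K}$. For $f\in\mathcal H_{\mathsf K}$, the norm in $L_2(X,\rho_X)$ is $\|f\|_\rho=\|T^{1/2}f\|$.

The misranking risk [1, 5] charges $|y-y'|$ for a wrongly ordered pair and half as much for a tie. It is minimized by $f_\rho$. The excess risk of $f$ equals $\Lambda(f)=\mathbb E\,\ell_f(x,x')$, where $x,x'$ are independent and

$$
\ell_f(x,x')=\tfrac12\Big\{|f_\rho(x)-f_\rho(x')|-\big(f_\rho(x)-f_\rho(x')\big)\operatorname{sgn}\big(f(x)-f(x')\big)\Big\}\in[0,1].
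$$

An index function is a continuous nondecreasing function $\varphi:[0,1]\to[0,\infty)$ that vanishes exactly at $0$. As in [18], a qualification $p$ covers $\varphi$ if $t^p/\varphi(t)$ is nondecreasing.

**Definition 1.** Let $\varphi$ be an index function, $\beta,\tau\in(0,1]$ and $L,B\ge1$. The class $\mathcal P$ consists of the distributions with the following properties.

* **(A1)** There is a function $\chi:\mathbb R\to\mathbb R$, with all difference quotients in $[1/L,L]$, such that $\chi\circ f_\rho$ coincides almost surely with some $f_*=\varphi(T)v_*$, where $\|v_*\|\le B$.
* **(A2)** $\mathcal N(\alpha)\le B\alpha^{-\beta}$ for all $\alpha>0$.
* **(A3)** $\rho_X\{x:f_\rho(x)\in I\}\le B|I|^\tau$ for every interval $I$.

The source conditions of [18] correspond to $L=1$. Condition (A2) always holds with $\beta=1$. Condition (A3) is the weak type form of the noise assumption of [5]. With $\tau=1$ it says that $f_\rho(x)$ has a bounded density.

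Throughout, $n$ is sufficiently large. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the parameters of $\mathcal P$. Define $\alpha_n$ and $\delta_n$ by

$$
\delta_n^2=\alpha_n\varphi^2(\alpha_n)=\frac{\alpha_n^{-\beta}}{n}.\tag{2}
$$

Then $\alpha_n\to0$ and $\alpha_n\ge cn^{-1/(1+\beta)}$. The number $\delta_n$ is the usual $L_2$ rate for regression with the target $f_*$. For $\varphi(t)=t^r$ it equals $n^{-1/(2+\gamma)}$.

We count operations on real numbers, comparisons and uniform random draws. As usual, the eigendecomposition of an $m\times m$ matrix is charged $O(m^3)$. In the upper bounds a kernel evaluation counts as one operation. For vector inputs, *polynomial time* means that training, and evaluating the output at one point, have cost polynomial in $n$ and in the number of coordinates.

In the *sparse parity problem* one must find, with probability at least $2/3$, an unknown set $S\subset\{1,\dots,d\}$ of size $k$. The data are independent pairs $(a,b)$, where $a$ is uniform on $\{\pm1\}^d$, $b\in\{\pm1\}$, and

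$$
\mathbb E[b\mid a]=b_0\prod_{l\in S}a_l
$$

with a known constant $b_0\in(0,1)$. It is commonly conjectured that $d^{\Omega(k)}$ operations are necessary. See [22] for algorithms and [9] for the connection with learning juntas. We need only the following weaker assumption.

**Hypothesis (SP).** For some $b_0$, there is no constant $c$ such that, for every fixed $k$, the sparse parity problem can be solved in $O(d^{c\sqrt k})$ operations.

We shall use two known results. The first is the consequence of the operator Bernstein inequality that underlies [20]. It is trivial for $\lambda\ge\|T\|$.

**Proposition 1.** *There is an absolute constant $C_0$ with the following property. If $\widehat T$ is the empirical version of $T$ built from $N\le n$ independent inputs, and $\lambda\ge C_0N^{-1}\log n$, then $T+\lambda\le2(\widehat T+\lambda)$ with probability at least $1-1/n$.*

The second is the cutting plane method of Vaidya [21].

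**Proposition 2.** *Let $E$ be a Euclidean space of dimension at most $m$, and let $R\ge2$. There is a procedure that proposes points $f_1,\dots,f_N\in E$, with $N=O(m\log(mR))$, and receives an arbitrary vector $\psi_t\in E$ after proposing $f_t$. It uses $O(m^4\log(mR))$ operations. For every $f\in E$ with $\|f\|_E\le R-1$, some $t$ satisfies*

$$
\langle\psi_t,f-f_t\rangle_E\le\|\psi_t\|_E/R.
$$

This restates the usual guarantee that the part of the ball of radius $R$ surviving all cuts contains no ball of radius $1/R$. The procedure stops at once if it receives $\psi_t=0$.

## 3. Nyström type subsampling and rank correlation

In this section and the next, the training set consists of three parts of size $n$. Since $n\delta_n^2$ increases with $n$, this affects only constants. Fix a resolution $h$ with $\delta_n\sqrt{\log n}\le h\le1$, and put

$$
\mu=h^\tau,\qquad \alpha=\alpha_n,\qquad
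\Phi=\sup_{\alpha\le t\le1}\frac{\varphi(t)}{\sqrt t},\qquad
m=\Big\lceil\frac{C_0\Phi\log n}{h}\Big\rceil.\tag{3}
$$

By (2), we have $n^{-1}\log n\le h^2\le\mu h$ and $m\le Cn^{1/(1+\beta)}\log n\le n$.

Let $P$ be the orthogonal projector onto the span of the kernel sections at $m$ inputs of the first part. Let $\widehat T$ be the empirical operator of the second part, and set $\widetilde T=P\widehat TP$. Denote by $\Pi$ the spectral projector of $\widetilde T$ for $[\alpha/2,\infty)$. Our hypothesis space is $V=\operatorname{Range}\Pi$.

The third part is denoted by $(x_i,y_i)_{i=1}^n$. We write $\langle u,u'\rangle_n=n^{-1}\sum_iu_iu_i'$, identify functions with their vectors of values at the $x_i$, and multiply vectors coordinatewise. The empirical rank correlation is

$$
U(f)=\frac1{2n^2}\sum_{i,j}(y_i-y_j)\operatorname{sgn}\big(f(x_i)-f(x_j)\big).
$$

**Theorem 1.** *Let $h=\delta_n\sqrt{\log n}$, and let $\hat f$ maximize $U$ over $V$. Then*

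$$
\sup_{\rho\in\mathcal P}\mathbb E\,\Lambda(\hat f)\le C\big(\delta_n\sqrt{\log n}\big)^{1+\tau}.
$$

The proof rests on three lemmas, which hold for every admissible $h$. The first requires neither operator monotonicity of $\varphi$ nor a finite qualification.

**Lemma 1.** *There is an event $\Omega$ of probability at least $1-3/n$, determined by the first two parts, on which $\dim V\le C\alpha^{-\beta}$. Moreover,*

$$
\mathbb E\Big[\mathbf 1_\Omega\inf_{f\in V}\|f-f_*\|_\rho^2\Big]\le Ch^2.
$$

*Proof.* Let $\Omega$ be the event that

$$
\|T^{1/2}(I-P)\|^2\le h/\Phi,\qquad T+\alpha\le2(\widehat T+\alpha),\qquad
\operatorname{trace}\big(\widehat T(T+\alpha)^{-1}\big)\le C\alpha^{-\beta}.
$$

The first two inequalities follow from Proposition 1. For the first, note that the empirical operator of the $m$ selected inputs vanishes on the range of $I-P$. The third follows from Bernstein's inequality, because the trace is an average of $n$ independent variables in $[0,1/\alpha]$ with mean $\mathcal N(\alpha)$. On $\Omega$, the min-max principle gives

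$$
\dim V\le3\operatorname{trace}\big(\widehat T(\widehat T+\alpha)^{-1}\big)\le6\operatorname{trace}\big(\widehat T(T+\alpha)^{-1}\big)\le C\alpha^{-\beta}.
$$

Put $u_0=\mathbf 1_{[\alpha,1]}(T)f_*$ and $u_j=\alpha^jT^{-j}u_0$. Then $\|f_*-u_0\|_\rho\le B\delta_n$, $\|u_j\|\le B\varphi(1)$ and $\|T^{-1/2}u_j\|\le B\Phi$. Hence, on $\Omega$,

$$
\|T^{1/2}(I-P)u_j\|\le\|T^{1/2}(I-P)T^{1/2}\|\,B\Phi\le Bh.\tag{4}
$$

The projector $Q=P-\Pi$ commutes with $\widetilde T$, and $\|\widetilde TQ\|\le\alpha/2$. Therefore $Q(T+\alpha)Q\le2Q(\widetilde T+\alpha)Q\le3\alpha$. From $\alpha u_{j-1}=Tu_j$ we obtain

$$
\alpha Qu_{j-1}=\widetilde TQu_j+Q(T-\widehat T)Pu_j+QT(I-P)u_j.
$$

With $Z_j=\|(T+\alpha)^{-1/2}(T-\widehat T)Pu_j\|$, this and (4) give

$$
\|Qu_{j-1}\|\le\tfrac12\|Qu_j\|+\sqrt{3/\alpha}\,(Z_j+Bh).
$$

The sequence $u_j$ is bounded, so iteration yields

$$
\|Qu_0\|_\rho\le\sqrt{3\alpha}\,\|Qu_0\|\le3\sum_{j\ge1}2^{1-j}(Z_j+Bh).
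$$

Since $P$ and $\widehat T$ are independent, $\mathbb EZ_j^2\le\|u_j\|^2\mathcal N(\alpha)/n\le C\delta_n^2$. The decomposition $f_*-\Pi u_0=(f_*-u_0)+(I-P)u_0+Qu_0$ completes the proof. □

In Lemmas 2–4 we condition on the first two parts and assume that $\Omega$ holds. By the standard bound for hyperplane arrangements, on any $n^2$ pairs the functions in $V$ produce at most $e^G$ patterns of the signs $\operatorname{sgn}(f(x)-f(x'))$, where

$$
G=\dim V\cdot\log(2n^2+1)\le Cnh^2.\tag{5}
$$

Write $\eta_i=f_\rho(x_i)$, $\xi_i=y_i-\eta_i$ and $\Lambda_n(f)=n^{-2}\sum_{i,j}\ell_f(x_i,x_j)$. By (A3) and the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-1/n$ the $\eta_i$ are distinct and

$$
\frac1n\#\{j:|\eta_j-\eta_i|\le t\}\le C_1\mu\Big(1+\frac th\Big)\quad\text{for all }i\text{ and }t\ge0,\tag{6}
$$

where $C_1=2B+2$. Given the inputs, a vector $b$ and numbers $\kappa,s>0$, Hoeffding's lemma shows that with probability at least $1-2e^{-s}$,

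$$
|\langle\xi,b\rangle_n|\le\kappa\|b\|_n^2+\frac{s}{8\kappa n}.\tag{7}
$$

**Lemma 2.** *Let $\hat f$ maximize $U$ over a nonempty set $\mathcal F\subset V$, which may depend on the data. Then*

$$
\mathbb E\,\Lambda(\hat f)\le C\,\mathbb E\min_{f\in\mathcal F}\Lambda_n(f)+C\mu h.
$$

*Proof.* Put $R_f(i)=n^{-1}\sum_j\operatorname{sgn}(f(x_i)-f(x_j))$ and $D_f=R_{f_\rho}-R_f$. Then

$$
U(f_\rho)-U(f)=\langle y,D_f\rangle_n=\Lambda_n(f)+\langle\xi,D_f\rangle_n.\tag{8}
$$

Assume (6), and let $k_i$ be the proportion of indices $j$ with $\ell_f(x_i,x_j)>0$. Then $|D_f(i)|\le2k_i$. If $k_i\ge4C_1\mu$, apply (6) with $t=hk_i/(4C_1\mu)$. At least half of these indices have $|\eta_j-\eta_i|>t$, so $n^{-1}\sum_j\ell_f(x_i,x_j)\ge k_it/4$. In all cases, therefore,

$$
k_i^2\le16C_1^2\mu^2+\frac{16C_1\mu}{hn}\sum_j\ell_f(x_i,x_j).
$$

Averaging over $i$ gives $\|D_f\|_n^2\le C_2(\mu/h)(\Lambda_n(f)+\mu h)$.

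Apply (7) to the at most $e^G$ vectors $D_f$, with $\kappa=h/(2C_2\mu)$ and $s=G+\log n$. By (5), with probability at least $1-C/n$ we have $|\langle\xi,D_f\rangle_n|\le\frac12\Lambda_n(f)+C\mu h$ for all $f\in V$. Then (8) implies

$$
\Lambda_n(\hat f)\le3\min_{f\in\mathcal F}\Lambda_n(f)+C\mu h.\tag{9}
$$

It remains to pass from $\Lambda_n$ to $\Lambda$. The U-statistic $\frac n{n-1}\Lambda_n(f)$ is an average, over permutations, of means of $n'=\lfloor n/2\rfloor$ independent losses $\ell_i$. Take an independent copy $\ell_i'$ of these losses and independent random signs $\sigma_i$. Jensen's inequality and symmetrization give

$$
\mathbb E\sup_{f\in V}\Big(\Lambda(f)-\frac{3n}{n-1}\Lambda_n(f)\Big)
\le\mathbb E\sup_{f\in V}\frac1{n'}\sum_{i=1}^{n'}\big[2\sigma_i(\ell_i'-\ell_i)-(\ell_i+\ell_i')\big].
$$

Condition on all points. Since $(\ell_i'-\ell_i)^2\le\ell_i+\ell_i'$, the exponential of one half of the last sum has expectation at most $1$. There are at most $e^G$ different sums. Hence the right-hand side is at most $2G/n'\le C\mu h$. Combine this with (9), using $\Lambda_n\le1$ on the exceptional event. □

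For $g\in\mathbb R^n$ define the weights

$$
w_i(g)=\min\Big\{\mu,\ \frac1n\sum_{j=1}^n\frac1{1+\big|\lfloor g_i/h\rfloor-\lfloor g_j/h\rfloor\big|}\Big\}.\tag{10}
$$

They measure how crowded the values of $g$ are near $g_i$. The next lemma says that errors at uncrowded values matter little for ranking.

**Lemma 3.** *Assume (6). If $g_i$ is a nondecreasing function of $f(x_i)$, then*

$$
h\,\Lambda_n(f)\le C\big\langle w(g),(\eta-g)^2\big\rangle_n+C\mu h^2.
$$

*Proof.* Put $e=\eta-g$. If $\ell_f(x_i,x_j)>0$, then $(\eta_i-\eta_j)(g_i-g_j)\le0$, so

$$
|\eta_i-\eta_j|+|g_i-g_j|=|e_i-e_j|.
$$

Assign the pair to the index with the larger absolute error, say $i$. Then $\ell_f(x_i,x_j)$, $|\eta_i-\eta_j|$ and $|g_i-g_j|$ are all at most $2|e_i|$.

By (6), the proportion of such $j$ is at most $C_1\mu(1+2|e_i|/h)$. It is also at most $2+2|e_i|/h$ times the second entry of the minimum in (10). Hence it is at most $2C_1w_i(g)(1+|e_i|/h)$, and

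$$
\Lambda_n(f)\le\frac{8C_1}n\sum_iw_i(g)\,|e_i|\Big(1+\frac{|e_i|}h\Big)\le\frac Ch\big\langle w(g),e^2+h^2\big\rangle_n.
$$

Since $w_i(g)\le\mu$, the lemma follows. □

*Proof of Theorem 1.* Let $f_V$ minimize $\|f-f_*\|_n$ over $V$, and put $\Delta=\|f_V-f_*\|_n$. The third part is independent of $V$, so Lemma 1 gives

$$
\mathbb E[\mathbf 1_\Omega\Delta^2]\le Ch^2.\tag{11}
$$

Lemma 3 with $g=\chi^{-1}(f_V)$ gives $\Lambda_n(f_V)\le C\mu h^{-1}(\Delta^2+h^2)$ whenever (6) holds. Now apply Lemma 2 with $\mathcal F=V$. The exceptional events contribute at most $C/n\le C\mu h$. □

## 4. Nyström type ranking in polynomial time

Exhaustive maximization of $U$ takes time exponential in $\dim V$. We replace $V$ by a short list of candidates.

For $f\in V$, let $g_f$ be the least squares approximation of $y$ among the vectors that are nondecreasing functions of $f(x_i)$. It is computed by sorting and pooling adjacent violators. Define

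$$
\psi_f=w(g_f)\,(y-g_f).
$$

The algorithm has three steps.

1. Construct $V$. Let $E$ be its space of value vectors, with the inner product $\langle\cdot,\cdot\rangle_n$. Choose functions in $V$ whose value vectors form an orthonormal basis of $E$, so that points of $E$ represent functions.
2. Run the procedure of Proposition 2 with $R=n$. Answer each proposal $f_t$ by the orthogonal projection of $\psi_{f_t}$ onto $E$.
3. Return the proposal $\tilde f$ with the largest value of $U$.

The algorithm does not use $\chi$, $L$ or $B$.

**Theorem 2.** *Let $h=\max\{\delta_n\sqrt{\log n},\,(n^{-1}\log^2n)^{1/(2+\tau)}\}$. The algorithm uses $O((nm^2+m^4)\log^2n)$ operations, with $m\le n$ given by (3), and*

$$
\sup_{\rho\in\mathcal P}\mathbb E\,\Lambda(\tilde f)\le C\big(\delta_n\sqrt{\log n}\big)^{1+\tau}+C\Big(\frac{\log^2n}{n}\Big)^{\frac{1+\tau}{2+\tau}}.
$$

The essential fact is that $\psi_f$ separates $f$ from $f_V$ whenever $f$ ranks badly. Here $f_V$ and $\Delta$ are as in the proof of Theorem 1.

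**Lemma 4.** *For $h$ as in Theorem 2, with probability at least $1-C/n$ every $f\in V$ satisfies*

$$
\langle\psi_f,f_V-f\rangle_n\ge c\,h\,\Lambda_n(f)-C\mu(h^2+\Delta^2).
$$

*Proof.* Condition on the inputs and assume (6). This fixes $f_V$. Put $J=\lfloor1/h\rfloor\le\sqrt n$.

For $k\ge1$ let $\mathcal B_k$ be the following set of vectors. Choose $f\in V$ and $k$ disjoint, possibly empty, sets of the form $\{i:f(x_i)\in I\}$ with $I$ an interval. On each set let $b_i=f_V(x_i)-\chi(jh)$, with one $j\in\{0,\dots,J+1\}$ for the whole set. Elsewhere let $b_i=0$. Then

$$
|\mathcal B_k|\le e^G\big((n^2+1)(J+2)\big)^k\le e^Gn^{3k}.
$$

Use (7) with $\kappa=1/(12L^3)$ and $s=G+5k\log n$. With probability at least $1-C/n$,

$$
|\langle\xi,b\rangle_n|\le\frac{\|b\|_n^2}{12L^3}+C\,\frac{G+k\log n}{n}\qquad\text{for all }k\text{ and }b\in\mathcal B_k.\tag{12}
$$

The rest of the argument is deterministic. Fix $f$, and write $g=g_f$, $w=w(g)$ and $e=\eta-g$.

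If $I$ is a level set of $g$, then $g\pm t\mathbf 1_I$ and $g+tf\mathbf 1_I$ are nondecreasing functions of $f$ for small $t>0$. Optimality of $g$ therefore gives

$$
\sum_{i\in I}(y_i-g_i)=0,\qquad\sum_{i\in I}(y_i-g_i)f(x_i)\le0.
$$

In particular, $g_i\in[0,1]$. Both $w$ and $\chi(g)$ are constant on level sets, so $\langle\psi_f,f\rangle_n\le0=\langle\psi_f,\chi(g)\rangle_n$. Since $f_*=\chi(\eta)$, it follows that

$$
\begin{aligned}
\langle\psi_f,f_V-f\rangle_n
&\ge\langle we,\chi(\eta)-\chi(g)\rangle_n+\langle we,f_V-f_*\rangle_n+\langle w\xi,f_V-\chi(g)\rangle_n\\
&\ge\frac3{4L}\langle w,e^2\rangle_n-L\mu\Delta^2+\langle w\xi,f_V-\chi(g)\rangle_n.
\end{aligned}\tag{13}
$$

To estimate the last term, we express $w(f_V-\chi(g))$ as an integral of vectors from the sets $\mathcal B_k$. Put $j_i=\lfloor g_i/h\rfloor$. Then $w_i=\bar w_{j_i}$, where

$$
\bar w_j=\min\Big\{\mu,\frac1n\sum_i\frac1{1+|j-j_i|}\Big\},\qquad\sum_{j=0}^J\bar w_j\le C\log n.
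$$

Write $\chi(g_i)=(1-s_i)\chi(j_ih)+s_i\chi((j_i+1)h)$ with $s_i\in[0,1)$. For $u\in[0,1]$, let $\chi_i(u)$ equal $\chi((j_i+1)h)$ if $s_i>u$, and $\chi(j_ih)$ otherwise. Then $\int_0^1\chi_i(u)\,du=\chi(g_i)$ and $|\chi_i(u)-\chi(g_i)|\le Lh$. Define

$$
b_i(t,u)=\mathbf 1\{w_i>t\}\big(f_V(x_i)-\chi_i(u)\big),\qquad k(t)=\#\{0\le j\le J:\bar w_j>t\}.
$$

The rounding splits each set $\{i:j_i=j\}$ into two intervals in the order of $f$. Hence $b(t,u)\in\mathcal B_{2k(t)}$ if $k(t)\geq 1$, and $b(t,u)=0$ otherwise. Moreover,

$$
\int_0^\mu\!\!\int_0^1b(t,u)\,du\,dt=w\big(f_V-\chi(g)\big),\qquad\int_0^\mu k(t)\,dt=\sum_j\bar w_j,
$$

$$
\int_0^\mu\!\!\int_0^1\|b(t,u)\|_n^2\,du\,dt\le3\big(\mu\Delta^2+L^2\langle w,e^2\rangle_n+L^2\mu h^2\big).
$$

Integrating (12), we obtain

$$
|\langle w\xi,f_V-\chi(g)\rangle_n|\le\frac1{4L}\langle w,e^2\rangle_n+C\mu(\Delta^2+h^2)+C\,\frac{\mu G+\log^2n}{n}.
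$$

The last term is at most $C\mu h^2$, by (5) and because $\mu h^2=h^{2+\tau}\ge n^{-1}\log^2n$. Insert this bound into (13) and apply Lemma 3. □

*Proof of Theorem 2.* We have $\|f_V\|_n\le\|f_*\|_n\le B\varphi(1)\le n-1$ and $\|\psi_f\|_n\le\mu$. By Proposition 2, some proposal satisfies

$$
\langle\psi_{f_t},f_V-f_t\rangle_n\le\mu/n\le\mu h^2.
$$

On the event of Lemma 4, this proposal has $\Lambda_n(f_t)\le C\mu h^{-1}(h^2+\Delta^2)$. Lemma 2, applied to the list of proposals, and (11) give $\mathbb E\Lambda(\tilde f)\le C\mu h=Ch^{1+\tau}$.

Step 1 costs $O(nm^2)$. There are $O(m\log n)$ proposals. For each of them, the values and the projection cost $O(nm)$, the isotonic fit and $U$ cost $O(n\log n)$, and the weights cost $O(n+J^2)=O(n)$. Adding the cost in Proposition 2 gives the stated bound. □

**Remark 1.** For $\varphi(t)=O(\sqrt t)$, the high smoothness case of [18], we have $m=O(h^{-1}\log n)$. The cost is then at most $n^{1+2/(2+\tau)}$ up to logarithms, which is subquadratic. For $\varphi(t)=t^r$ with $r<1/2$, we have $m=O(\alpha_n^{-1}\log n)$, and the cost is subquadratic if $2r+\beta>1$.

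## 5. Lower bounds and computational saturation

From now on, $X$ is the set of finitely supported sequences in the unit ball of $\ell_2$, and $\mathsf K(x,x')=\langle x,x'\rangle$. We assume that $B\ge34+1/\varphi(1/64)$. All distributions constructed below have binary outputs.

**Theorem 3.** *For every index function and every $L\ge1$, every estimator $\hat f$ based on $n$ observations satisfies*

$$
\sup_{\rho\in\mathcal P}\mathbb E\,\Lambda(\hat f)\ge c\,\delta_n^{1+\tau}.
$$

Our main result shows that the additional term in Theorem 2 is unavoidable.

**Theorem 4.** *Let $L>1$, and let $\varphi$ be covered by a finite qualification. Suppose that, for some $\varepsilon>0$, a polynomial time algorithm satisfies*

$$
\sup_{\rho\in\mathcal P}\mathbb E\,\Lambda(\hat f)=O\big(n^{-\frac{1+\tau}{2+\tau}-\varepsilon}\big).\tag{14}
$$

*Then there is a constant $c_*$ such that, for all fixed $k$ and $b_0$, the sparse parity problem can be solved in $O(d^{c_*\sqrt k})$ operations. In particular, (14) is impossible under (SP).*

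Both proofs use the same block construction. For an integer $M\ge2$ put

$$
h=\frac{M^{-1/\tau}}{16},\qquad c_j=-\frac14+\frac{2j-1}{4M},\quad j=1,\dots,M.
$$

The spacing of the centers is $1/(2M)\ge8h$. Draw a uniform block index $j$ and a random vector $v$ with $|v|^2\le1/2$, which may depend on $j$. Independently draw a uniform sign $\sigma$ and a uniform $u\in[-1/2,1/2]$. Set

$$
t=c_j+hu,\qquad x=(t,\sigma v),\qquad f_\rho(x)=\tfrac12+t+h\sigma\theta,\qquad f_*(x)=t+h\sigma s(v).\tag{15}
$$

Here $\theta$ is determined by $(j,v)$, $s$ is a linear form, and $|\theta|,|s(v)|\le5/4$. In both applications $x$ determines $j$, $v$ and $\sigma$. Note that $f_\rho\in[1/4,3/4]$.

**Lemma 5.** *Let $\Sigma=\mathbb E\,vv^\top$. Suppose that, for some $\alpha>0$,*

$$
\Sigma\ge\alpha I,\qquad\operatorname{trace}\Sigma^\beta\le1,\qquad h\le\sqrt\alpha\,\varphi(\alpha).
$$

*Then (A2) and (A3) hold, and $f_*=\varphi(T)v_*$ with $\|v_*\|\le B$.*

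*Proof.* By the symmetry of $\sigma$, we have $T=\operatorname{diag}(\mathbb Et^2,\Sigma)$ on the coordinates in use, and $1/64\le\mathbb Et^2\le1$. The inequality $z/(1+z)\le z^\beta$ gives (A2) with the constant $2$. The coefficient vector of $s$ has norm at most $5/(4\sqrt\alpha)$. Hence $\|\varphi(T)^{-1}f_*\|\le1/\varphi(1/64)+5/4$.

The density of $f_\rho(x)$ is at most $1/(Mh)\le16h^{\tau-1}$, which proves (A3) for $|I|\le h$. An interval with $h<|I|\le1$ meets at most $2M|I|+2$ blocks. Its mass is therefore at most $2|I|+2/M\le34|I|^\tau$. □

*Proof of Theorem 3.* Take $M=\lceil\delta_n^{-\tau}\rceil$ and $N=\lfloor\alpha_n^{-\beta}/2\rfloor\geq 2$, so that $c\delta_n\le h\le\delta_n/16$. Let $v=\sqrt{N\alpha_n}\,\mathbf e_l$, where $\mathbf e_l$ is a uniformly chosen coordinate vector of $\mathbb R^N$, independent of $j$. Given signs $\theta_1,\dots,\theta_N$, put $\theta=s(v)=\theta_l$. Then $\Sigma=\alpha_nI$. By Lemma 5 all these distributions belong to $\mathcal P$, with $\chi(z)=z-1/2$.

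Choose the signs uniformly at random. Fix $x,x'$ in the same block, with $\sigma=\sigma'=1$ and $l\ne l'$. With probability $1/2$ we have $\theta_l\ne\theta_{l'}$, and then

$$
\ell_{\hat f}(x,x')\ge\frac h2\Big(1-\theta_l\operatorname{sgn}\big(\hat f(x)-\hat f(x')\big)\Big).
$$

Reversing both signs changes the law of the training set by Kullback–Leibler divergence at most

$$
n\cdot\frac2N\cdot\frac{(2h)^2}{3/16}\le\frac{\alpha_n^{-\beta}}{6N}\le\frac12.
$$

By Pinsker's inequality the total variation distance is at most $1/2$. The expected loss, averaged over these two sign vectors, is therefore at least $h/4$. Pairs of the chosen kind have probability at least $1/(8M)$. Thus the average risk is at least $h/(64M)\ge c\delta_n^{1+\tau}$. □

For Theorem 4, each block will be built from one parity example, and $\theta$ will be constant on the block. A small fraction of the blocks will have $\theta=-1$, so that their two halves are in reversed order. These blocks will reveal $S$. The difficulty is to generate the outputs without knowing which blocks they are. The next lemma does this using one noisy bit per block.

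Fix an integer $q\ge1$ and distinct nodes $\vartheta_0,\dots,\vartheta_q\in[1,5/4]$. Let $\lambda_0,\dots,\lambda_q$ be the coefficients of Lagrange extrapolation to the point $-1$, so that

$$
\sum_{i=0}^q\lambda_i\vartheta_i^l=(-1)^l,\qquad 0\le l\le q.\tag{16}
$$

Consider $n'\le n$ fixed inputs in one block. Let $P_\theta$ be the joint law of their outputs under (15), and put $\bar P=(q+1)^{-1}\sum_iP_{\vartheta_i}$.

**Lemma 6.** *Suppose that $\varsigma=4h\sqrt{n'}$ is sufficiently small. There is a randomized procedure of polynomial cost that turns a sign $b$ into $n'$ binary outputs and has the following property. Whenever $\mathbb Eb=b_0\Gamma$ with $|\Gamma|\le1$, the law of the outputs is within $C(\varsigma^q+(2/3)^n)$, in total variation, of each of the signed measures*

$$
(1-\Gamma)\bar P+\Gamma P_{-1}\qquad\text{and}\qquad\sum_{i=0}^q\Big(\frac{1-\Gamma}{q+1}+\Gamma\lambda_i\Big)P_{\vartheta_i}.
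$$

*The procedure does not use $\Gamma$. The constant and the required smallness of $\varsigma$ depend only on $b_0$, $q$ and the nodes.*

*Proof.* The density of $P_\theta$ with respect to $P_0$ is

$$
W_\theta=\prod_{i=1}^{n'}(1+\theta\omega_i),\qquad
\omega_i=h\sigma_i\,\frac{y_i-1/2-t_i}{1/4-t_i^2}.
$$

Under $P_0$ the $\omega_i$ are independent, centered and bounded by $4h$. Hence $\sum_i\omega_i$ is sub-Gaussian with parameter $\varsigma$. For $|\theta|\le5/4$ we also have $|\log W_\theta-\theta\sum_i\omega_i|\le2\varsigma^2$. The bound $|W-1|\le|\log W|\,e^{|\log W|}$ and the Cauchy–Schwarz inequality now give

$$
\mathbb E_0|W_\theta-1|^q\le C\varsigma^q.\tag{17}
$$

Next, expand $W_\theta=\sum_l\theta^lH_l$, where $H_l$ is the $l$-th elementary symmetric polynomial in the $\omega_i$. By orthogonality, $\mathbb E_0H_l^2\le\varsigma^{2l}$. The terms with $l\le q$ cancel by (16), so

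$$
\mathbb E_0\Big|W_{-1}-\sum_i\lambda_iW_{\vartheta_i}\Big|\le C\sum_{l>q}(5\varsigma/4)^l\le C\varsigma^{q+1}.\tag{18}
$$

Let $\bar W$ be the density of $\bar P$, and define

$$
Z_b=\bar W+\frac b{b_0}(W_{-1}-\bar W),\qquad\widetilde Z_b=\min\{2,\max\{0,Z_b\}\}.
$$

Then $\mathbb E_0Z_b=1$ and $|Z_b-\widetilde Z_b|\le|Z_b-1|^q$. By (17), $\mathbb E_0|Z_b-\widetilde Z_b|\le C\varsigma^q$.

Draw outputs from $P_0$ and accept them with probability $\widetilde Z_b/2$. Make at most $n$ attempts, and return arbitrary outputs if all of them fail. Each attempt succeeds with probability $1/2+O(\varsigma^q)\ge1/3$. Thus, given $b$, the density of the result is within $C(\varsigma^q+(2/3)^n)$ of $Z_b$ in $L_1(P_0)$.

Averaging $Z_b$ over $b$ gives $(1-\Gamma)\bar W+\Gamma W_{-1}$. This proves the first assertion, and (18) gives the second. □

*Proof of Theorem 4.* We may assume that $\varepsilon\le1/2$. Choose $\kappa\in(0,1/4]$ with $(1+2\kappa)/(1-2\kappa)\le L$. Put $q=\lceil4/\varepsilon\rceil$ and $\vartheta_i=1+\kappa i/q$. Choose an integer $A\ge2$ with

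$$
A^2\ge1+(q+1)\max_i|\lambda_i|.\tag{19}
$$

Fix $k$ and $b_0$, and let $d\to\infty$. Multiplicative constants in this proof may depend on $k$, $b_0$ and $\varepsilon$.

*Step 1. From parities to a linear form.* Put $\pi=1/(A^2+1)$. Given an example $(a,b)$, generate $\zeta\in\{A,-1/A\}^d$ independently coordinate by coordinate. If $a_l=1$, set $\zeta_l=A$ with probability $2\pi$. In all other cases set $\zeta_l=-1/A$.

The $\zeta_l$ are independent, have mean $0$ and variance $1$, and equal $A$ with probability $\pi$. Also $\mathbb E[a_l\mid\zeta_l]=\zeta_l/A$. Therefore

$$
\mathbb E[b\mid\zeta]=b_0\Gamma(\zeta),\qquad\Gamma(\zeta)=\prod_{l\in S}\frac{\zeta_l}A.
$$

Call $\zeta$ *marked* if $\zeta_l=A$ for all $l\in S$. Then $\Gamma=1$ for marked vectors, and $|\Gamma|\le A^{-2}$ for all others.

Let $\nu(\zeta)=\#\{l\in S:\zeta_l\ne A\}$, which is an affine function of $\zeta$. Let $\mathrm{Ch}_D$ be the Chebyshev polynomial of degree $D=\lceil\sqrt{2k/\kappa}\,\rceil$, and put

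$$
s_S(\zeta)=1-2\,\frac{\mathrm{Ch}_D\big(1+(1-\nu(\zeta))/k\big)}{\mathrm{Ch}_D(1+1/k)}.
$$

We have $\mathrm{Ch}_D(1+1/k)\ge D^2/k$, and $|\mathrm{Ch}_D|\le1$ on $[-1,1]$. Hence $s_S=-1$ for marked vectors, and $|s_S-1|\le\kappa$ for all others.

Let $\Psi(\zeta)\in\mathbb R^F$ list all products of at most $D$ distinct coordinates of $\zeta$, including the empty product. Then $s_S$ is a linear form in $\Psi$, and $\mathbb E\,\Psi\Psi^\top=I$. Moreover, $d\le F\le(d+1)^D$, and $|\Psi|^2\le A^{2D}F\le F^2$ for large $d$.

*Step 2. The inputs.* Let $p$ cover $\varphi$, and fix an integer $c_1>\max\{15/\tau,\ 3(2p+1)/\beta\}$. Set

$$
n=F^{c_1},\qquad M=\big\lceil n^{\frac\tau{2+\tau}+\frac{\tau\varepsilon}4}\big\rceil,\qquad\alpha=\tfrac14F^{-2/\beta}.
$$

Then $h\asymp n^{-1/(2+\tau)-\varepsilon/4}$. Since $\varphi(\alpha)\ge\varphi(1)\alpha^p$, for large $d$ we have

$$
F^5\le M\le\sqrt n,\qquad h\le\sqrt\alpha\,\varphi(\alpha),\qquad\frac{nh^2}M\le Cn^{-\varepsilon/2},\qquad\frac hM\ge c\,n^{-\frac{1+\tau}{2+\tau}-\frac\varepsilon2}.\tag{20}
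$$

Transform $M$ parity examples into pairs $(\zeta^j,b_j)$ as in Step 1. In block $j$ of (15), use the vector $v=\sqrt{2\alpha}\,\Psi(\zeta^j)$, which satisfies $|v|^2\le1/2$. We can sample from the resulting $\rho_X$ without knowing $S$.

The expected squared Frobenius distance between $M^{-1}\sum_j\Psi(\zeta^j)\Psi(\zeta^j)^\top$ and $I$ is at most $F^4/M\to0$. Thus, with probability $1-o(1)$,

$$
\alpha I\le\Sigma\le3\alpha I,\qquad\text{and hence}\qquad\operatorname{trace}\Sigma^\beta\le1.\tag{21}
$$

*Step 3. An ideal experiment.* Given the $\zeta^j$, choose $\theta_1,\dots,\theta_M$ independently. For a marked block take $\theta_j=-1$. For any other block take $\theta_j=\vartheta_i$ with probability

$$
\frac{1-\Gamma(\zeta^j)}{q+1}+\Gamma(\zeta^j)\lambda_i.
$$

These numbers sum to $1$ by (16) and are nonnegative by (19). Let $\rho$ be given by (15), with $\theta=\theta_j$ and $s(v)=s_j:=s_S(\zeta^j)$ in block $j$. Draw $n$ independent observations from $\rho$.

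We claim that $\rho\in\mathcal P$ whenever (21) holds. By Lemma 5, it remains only to construct $\chi$. The values of $f_\rho$ fill $2M$ intervals of length $h$, centered at $1/2+c_j\pm h|\theta_j|$. Let $\chi$ translate them onto the intervals of the same length centered at $c_j\pm h|s_j|$. Since $\theta_j$ and $s_j$ have the same sign, $f_*=\chi\circ f_\rho$. Extend $\chi$ linearly across the gaps, and with slope $1$ outside the outermost intervals.

A gap inside a block and its image both have lengths within $2\kappa h$ of $h$. A gap between blocks and its image both have lengths within $2\kappa h$ of $1/(2M)-3h\ge5h$. By the choice of $\kappa$, all slopes lie in $[1/L,L]$. This proves the claim.

*Step 4. Simulation.* Draw $n$ inputs from $\rho_X$. By Chernoff's bound, with probability $1-o(1)$ every block receives at most $2n/M$ of them. In that case (20) gives $\varsigma\le Cn^{-\varepsilon/4}$, and so $\varsigma^q\le C/n$, in every block. Generate the outputs in block $j$ from $b_j$ by Lemma 6.

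Given all $\zeta^j$ and all inputs, the bits $b_j$ are independent with means $b_0\Gamma(\zeta^j)$. For a marked block, the first measure in Lemma 6 is $P_{-1}$. For any other block, the second measure is the mixture prescribed in Step 3. In both experiments the blocks are conditionally independent.

Consequently, the joint law of the $\zeta^j$ and the training set differs from that in the ideal experiment by at most $CM/n+o(1)=o(1)$ in total variation. The last step uses only these variables and fresh randomness, so we may analyze it in the ideal experiment.

*Step 5. Recovery of $S$.* Run the ranking algorithm on the training set. In each block draw fresh inputs $x_j^+$ and $x_j^-$, with $\sigma=1$ and $\sigma=-1$ respectively. Flag the block if $\hat f(x_j^+)\le\hat f(x_j^-)$.

The difference $f_\rho(x_j^+)-f_\rho(x_j^-)$ is at most $-h$ for marked blocks and at least $h$ for the others. So $\ell_{\hat f}(x_j^+,x_j^-)\ge h/2$ whenever the flag and the mark disagree. Each half of a block has mass $1/(2M)$. Hence, for every $\rho$ satisfying (21), the expected proportion of disagreements is at most

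$$
\frac{8M}h\,\mathbb E\,\Lambda(\hat f)=O(n^{-\varepsilon/2}),
$$

by (14) and (20). By Markov's inequality this proportion tends to zero in probability.

By Hoeffding's inequality and a union bound, two more statements hold with probability $1-o(1)$. The proportion of marked blocks is $\pi^k+o(1)$. Uniformly in $l\notin S$, the proportion of blocks that are marked and have $\zeta_l^j=A$ is $\pi^{k+1}+o(1)$. Here $\pi^k$ is a positive constant and $\pi\le1/5$. Therefore, with probability $1-o(1)$,

$$
S=\{l:\ \zeta_l^j=A\text{ in more than half of the flagged blocks}\}.
$$

The whole computation has cost polynomial in $n\le(d+1)^{c_1D}$, with a degree that does not depend on $k$ or $b_0$. Since $D=O(\sqrt k)$, the theorem is proved. □

Combining Theorems 1–4 gives (1).

**Corollary 1.** *In the setting of this section, let $L>1$, $\varphi(t)=t^r$ with $r>0$, and $\gamma=2\beta/(2r+1)$. The supremum of the exponents $a$ for which some estimator has $\sup_{\mathcal P}\mathbb E\Lambda=O(n^{-a})$ is $(1+\tau)/(2+\gamma)$. Under (SP), the same supremum over polynomial time algorithms is $(1+\tau)/(2+\max\{\gamma,\tau\})$.*

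**Remark 2.** Saturation occurs for every $L>1$, but not for $L=1$. In the latter case, the least squares fit $g$ of $y$ by $V$ and the constants has conditional mean squared error at most $\Delta^2+(\dim V+1)/n$. Lemmas 2 and 3 then give it the rate of Theorem 1. Thus an arbitrarily small fixed uncertainty about the slope of $\chi$ leaves the statistical exponent unchanged and can lower the computational one.

**Remark 3.** The constant $c_1$ may be taken arbitrarily large, so the hard instances can have dimension below any fixed power of $n$. For linear scores in dimension $F+1$, Lemma 2 with $h=\sqrt{F\log n/n}$ shows that maximum rank correlation has risk $O((F\log n/n)^{(1+\tau)/2})$. For $\tau=1$ this is close to $1/n$, while under (SP) no polynomial time method reaches $n^{-2/3-\varepsilon}$. This is a statement about the worst case over input distributions. It does not exclude faster rates for regular designs or for smoother transformations $\chi$.

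## References

[1] Agarwal S. and Niyogi P. 2009 Generalization bounds for ranking algorithms via algorithmic stability. *J. Mach. Learn. Res.* **10** 441–474

[2] Brennan M., Bresler G. and Huleihel W. 2018 Reducibility and computational lower bounds for problems with planted sparse structure. *Proc. 31st Conference on Learning Theory*

[3] Cavanagh C. and Sherman R.P. 1998 Rank estimators for monotonic index models. *J. Econometrics* **84** 351–381

[4] Chen S., Koehler F., Moitra A. and Yau M. 2020 Classification under misspecification: halfspaces, generalized linear models, and evolvability. *Advances in Neural Information Processing Systems* **33**

[5] Clémençon S., Lugosi G. and Vayatis N. 2008 Ranking and empirical minimization of U-statistics. *Ann. Statist.* **36** 844–874

[6] Clémençon S. and Robbiano S. 2011 Minimax learning rates for bipartite ranking and plug-in rules. *Proc. 28th International Conference on Machine Learning*

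[7] Dai R., Song H., Barber R.F. and Raskutti G. 2021 Convergence guarantee for the sparse monotone single index model. arXiv:2105.07587

[8] Diakonikolas I., Kane D., Manurangsi P. and Ren L. 2022 Cryptographic hardness of learning halfspaces with Massart noise. *Advances in Neural Information Processing Systems* **35**

[9] Feldman V., Gopalan P., Khot S. and Ponnuswami A.K. 2009 On agnostic learning of parities, monomials, and halfspaces. *SIAM J. Comput.* **39** 606–645

[10] Han A.K. 1987 Non-parametric analysis of a generalized regression model: the maximum rank correlation estimator. *J. Econometrics* **35** 303–316

[11] Hu L., Tian K. and Yang C. 2024 Omnipredicting single-index models with multi-index models. arXiv:2411.13083

[12] Kakade S., Kalai A.T., Kanade V. and Shamir O. 2011 Efficient learning of generalized linear and single index models with isotonic regression. arXiv:1104.2018

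[13] Kalai A.T. and Sastry R. 2009 The Isotron algorithm: high-dimensional isotonic regression. *Proc. 22nd Conference on Learning Theory*

[14] Lepski O., Nemirovski A. and Spokoiny V. 1999 On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253

[15] Lin J. and Cevher V. 2018 Optimal rates of sketched-regularized algorithms for least-squares regression over Hilbert spaces. arXiv:1803.04371

[16] Lou M., Bresler G. and Pananjady A. 2024 Computationally efficient reductions between some statistical models. *Preprint*

[17] Lu S., Mathé P. and Pereverzyev Jr. S. 2018 Analysis of regularized Nyström subsampling for regression functions of low smoothness. arXiv:1806.00826

[18] Myleiko G.L., Pereverzyev Jr. S. and Solodky S.G. 2017 Regularized Nyström subsampling in regression and ranking problems under general smoothness assumptions. *Preprint 40, Department of Mathematics, University of Innsbruck*

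[19] Nisan N. and Szegedy M. 1994 On the degree of Boolean functions as real polynomials. *Comput. Complexity* **4** 301–313

[20] Rudi A., Camoriano R. and Rosasco L. 2015 Less is more: Nyström computational regularization. *Advances in Neural Information Processing Systems* **28**; arXiv:1507.04717

[21] Vaidya P.M. 1996 A new algorithm for minimizing convex functions over convex sets. *Math. Program.* **73** 291–341

[22] Valiant G. 2015 Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *J. ACM* **62** Article 13

[23] Wang C. and Wang Y. 2026 Random projections for spectral algorithms: optimal rates in Sobolev norms. arXiv:2610.30948
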